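# Robust Federated Policy Learning in One, Two, or Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ agents each draw $T$ samples per state-action pair from a common Markov Decision Process (MDP), and at every pair an $\varepsilon$ fraction of their reports is corrupted. We ask how many rounds a server needs to learn a good *policy* when messages may be arbitrarily long. Let $\Gamma=1/(1-\gamma)$ be the effective horizon. For large state spaces, and with enough agents and samples that corruption dominates, we show that the minimax policy loss after $K\in\{1,2,3\}$ rounds is $\Theta(\Gamma^{3-K/2}\varepsilon/\sqrt T)$. Further rounds do not help. In contrast, one round suffices to estimate the optimal value function at the best possible rate. The extra rounds matter because they force the adversary to commit before the next samples are drawn.

## I. Introduction

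Federated reinforcement learning (FRL) lets agents pool their experience of a common environment, at the risk that some of that experience is forged. Maity and Mitra [1] showed that pooling can remain useful under such attacks. Their algorithm, `Robust Fed-Q`, runs in epochs. In each epoch, an agent builds an empirical transition kernel from fresh samples, uses it for one Bellman backup, and discards it.

These epochs look like a device for keeping messages short. Without corruption, they could be dropped: one upload of the empirical model yields minimax-optimal values and policies [3], [4]. With corruption, an epoch has a second effect. The adversary must send its reports before it can see the next batch of samples.

**The Setting.** We keep the sampling model and epoch structure of [1], remove all limits on message length, and judge the server by the policy it outputs.

*Can the epochs now be merged into one? If not, what is each epoch worth?*

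We obtain the following minimax rates, in units of $\varepsilon/\sqrt T$ and up to universal constants, in the regime of Corollary 1.

| Epochs | Error in $Q^*$ | Policy loss |
|---|---|---|
| 1 | $\Gamma^{3/2}$ | $\Gamma^{5/2}$ |
| 2 | $\Gamma^{3/2}$ | $\Gamma^{2}$ |
| 3 or more | $\Gamma^{3/2}$ | $\Gamma^{3/2}$ |

• **Algorithmic Contributions.** We attain all three policy rates with a median Bellman operator. The two-epoch method uses a planning rule whose optimism grows at every step of a period of length about $\sqrt\Gamma$.

• **Theoretical Contributions.** Our main results are the lower bounds for one and two epochs. They allow unlimited communication and computation, and randomized, history-dependent policies. The full gaps use exponentially many states. For the one-epoch greedy policy, we also exhibit the full gap on an MDP of polynomial size. Remark 1 explains which adversaries the lower bounds cover.

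**Related Work.**

• **Robust FRL.** The error bound for $Q^*$ in [1] is $\tilde O(\Gamma^{5/2}(\sqrt\varepsilon+M^{-1/2})/\sqrt T)$ after $\tilde O(\Gamma)$ epochs. The follow-up [2] treats asynchronous sampling, improves $\sqrt\varepsilon$ to $\tilde O(\varepsilon)$, and shows that a term of order $\varepsilon/\sqrt T$ is unavoidable. The standard conversion to a greedy policy [5] turns these upper bounds into losses proportional to $\Gamma^{7/2}$. Chen et al. [6] give Byzantine-robust algorithms for episodic online and offline RL.

• **Round Complexity.** Salgia and Chi [7] prove a round lower bound for a class of algorithms that average local Q-learning iterates. In their setting, the obstacle disappears if agents upload their data. Ours persists.

• **Adaptive Contamination.** Adversaries that see the samples are stronger than oblivious ones for mean testing [8] and distribution learning [9]. Blanc and Valiant [10] remove this gap by enlarging the sample by a factor that depends on the domain size. We know of no earlier result in which the number of sampling rounds determines the horizon dependence of the corruption error.

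• **Tools.** We borrow the Berry–Esseen analysis of the median [11], the total-variance argument [3], recentering and reward shaping [12], [13], periodic policies [14], and the mixture construction for contamination lower bounds [15].

## II. Background and Problem Formulation

**MDP Model.** Let $(\mathcal S,\mathcal A,\mathcal P,R,\gamma)$ be a finite MDP with known rewards $R\in[0,1]$ and $\Gamma\ge10$. For $f:\mathcal S\to\mathbb R$, let $\mathcal Pf(s,a)$ and $\sigma_f(s,a)$ be the mean and standard deviation of $f(s')$ under $s'\sim\mathcal P(\cdot|s,a)$. Write $\sigma_*=\sigma_{V^*}$. All norms are sup norms. The letters $c,C$ denote positive universal constants that may change between occurrences.

The *loss* of a policy $\pi$ is $\|V^*-V_\pi\|$. A policy that is greedy for a table $Q$ has loss at most $2\Gamma\|Q-Q^*\|$ [5].

**Our Setting.** There are $K$ epochs of length $H=T/K$. In each epoch, every agent draws a *batch* of $H$ independent next states at every pair $(s,a)$. It then sends reports for each pair, computed from its samples at that pair and from the server's broadcasts. Our algorithms use one upload per epoch. Our lower bounds allow any number of exchanges within an epoch.

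**Corruption Model.** The adversary knows the MDP, the algorithm, and all samples drawn so far. At each pair, it may replace the reports of at most $\varepsilon M$ agents.

**Problem 1.** Determine the smallest policy loss that can be guaranteed with $K$ epochs.

**Remark 1.** The budget applies pair by pair, as in the coordinate-wise Byzantine model of [16]. This is the only budget constraint used in the analysis of [1]. A fixed set of adversarial agents is a special case, so our upper bounds cover it.

Our lower bounds also hold for a fixed set if the server uses only the *multiset* of reports at each pair. This includes the median, the trimmed mean, and median-of-means with buckets drawn at random for each pair. We do not claim them against a server that tracks a fixed set of adversaries across pairs.

## III. Algorithm

**Structure of the Algorithm.** In epoch $k$, agent $i$ uploads its empirical kernel. This message is longer and more revealing than the backups sent in [1]; we do not optimize message length. Let $\tilde P_{i,k}$ be the kernel received, with invalid rows replaced by arbitrary probability vectors. Define

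$$\mathsf M_kf(s,a)=\operatorname{Median}_{i\in[M]}\ \langle\tilde P_{i,k}(\cdot|s,a),f\rangle .$$

This operator is monotone and commutes with adding constants, so it is nonexpansive. For a confidence level $\delta$, set

$$L=\log\frac{2|\mathcal S||\mathcal A|\Gamma}{\delta},\qquad \rho=\varepsilon+\sqrt{\frac LM},\qquad \lambda=\frac{\rho}{\sqrt H}.$$

**Algorithm 1.** After epoch 1, compute the fixed point $\hat Q=R+\gamma\mathsf M_1\hat V$, where $\hat V=\max_a\hat Q$.

- **If $K=1$:** output a greedy policy for $\hat Q$.

- **If $K=2$:** set $\ell=\lceil\sqrt\Gamma\rceil$ and
$$\hat\sigma^2=\big[\mathsf M_1(\hat V^2)-(\mathsf M_1\hat V)^2\big]_+,\qquad \hat\beta=70\lambda(\hat\sigma+2\sqrt\Gamma).$$
For $1\le m<2\ell$ and $1\le r\le\ell$, compute
$$\hat U_{m,0}=\hat V,\qquad \hat U_{m,r}=\max_a\big(R+m\hat\beta+\gamma\mathsf M_2\hat U_{m,r-1}\big).\tag{1}$$
At times $t\equiv j\pmod\ell$, where $0\le j<\ell$, play an action attaining the maximum in $\hat U_{2j+1,\ell-j}$.

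- **If $K=3$:** set $R'(s,a)=R(s,a)+\gamma\mathsf M_2\hat V(s,a)-\hat V(s)$. Output a greedy policy for the fixed point $\hat Q'=R'+\gamma\mathsf M_3(\max_a\hat Q')$.

• **Growing Optimism.** In epoch 2, the adversary can make sampled successors look better than those the policy will actually meet. Raising the bonus at each step covers this discrepancy. The cost grows with $\ell$, while the cost of restarting from $\hat V$ grows with $\Gamma/\ell$.

• **Committing the Residual.** With three epochs, $R'$ is fixed before the samples used for planning exist. Its optimal value function is small, which limits the effect of the last epoch's corruption.

## IV. Main Results

**Theorem 1 (Upper Bounds).** Let $K\in\{1,2,3\}$, $\rho\le1/8$, and $H\ge\max\{\Gamma/\rho^2,\,10^6\rho^2\Gamma^4\}$. With probability at least $1-\delta$, Algorithm 1 satisfies $\|\hat Q-Q^*\|\le C\Gamma^{3/2}\rho/\sqrt T$, and its policy has loss at most

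$$C\,\frac{\Gamma^{3-K/2}}{\sqrt T}\left(\varepsilon+\sqrt{\frac LM}\right).$$

**Theorem 2 (Lower Bounds).** Let $0<\varepsilon\le1/8$ and $T\ge\varepsilon^2\Gamma^3$.

(a) Let $K\in\{1,2\}$, let $1\le n\le\Gamma$ be an integer, and put $\Lambda=n\log(\Gamma MT)+(K-1)n^2$. Suppose $\varepsilon M\ge C\Lambda$. For every $K$-epoch algorithm, there are a two-action MDP with at most $e^{C\Lambda}$ states and an attack such that, with probability at least $1/20$, the loss is at least

$$c\,n\,\Gamma^{2-K/2}\,\frac{\varepsilon}{\sqrt T}.$$

(b) Suppose $\varepsilon M\ge C$. For any number of epochs, the same conclusion holds with four states and the bound $c\Gamma^{3/2}\varepsilon/\sqrt T$. This bound also applies to estimating $Q^*$.

Taking $n=\lfloor\Gamma\rfloor$ and padding with unreachable states gives matching bounds.

**Corollary 1 (Minimax Rates).** Let $\varepsilon\le1/20$, $T\ge C(\Gamma/\varepsilon^2+\varepsilon^2\Gamma^4)$, and

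$$C\Gamma\big(\Gamma+\log(MT)\big)\le\log|\mathcal S|\le\varepsilon^2M .$$

Over two-action MDPs on $\mathcal S$, the smallest loss that $K\in\{1,2,3\}$ epochs can guarantee with probability $0.99$ is $\Theta(\Gamma^{3-K/2}\varepsilon/\sqrt T)$. More epochs do not improve on the rate for $K=3$.

**Proposition 1 (A Small Instance).** Let $\varepsilon\le1/8$, $\varepsilon^2M\ge C\log(\Gamma MT)$, and $T\ge C\Gamma/\varepsilon^2+\varepsilon^2\Gamma^3$. On an MDP with $O(\Gamma MT)$ states, a fixed set of $\lfloor\varepsilon M\rfloor$ agents can force Algorithm 1 with $K=1$ to lose $c\Gamma^{5/2}\varepsilon/\sqrt T$ with probability at least $0.9$.

**Discussion.**

• **Policies Are Harder than Values.** Without corruption, the factor $\Gamma$ in the value-to-policy conversion can be avoided [4], [12]. With one corrupted batch, no algorithm avoids it.

• **Logged Data.** If the adversary sees all samples in advance, the one-epoch attack applies however the data are later split. The minimax loss is then of order $\Gamma^{5/2}\varepsilon/\sqrt T$ for any number of rounds.

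• **Dependence on the State Space.** With three epochs, $|\mathcal S|$ enters only through $\sqrt{L/M}$. With one epoch, the corruption term itself grows by a factor of order $n$ once $|\mathcal S|\ge(\Gamma MT)^{Cn}$.

## V. Analysis

### A. Upper Bounds

Put $\beta=70\lambda(\sigma_*+\sqrt\Gamma)$ and $E=200\lambda\Gamma^{3/2}$. The assumptions of Theorem 1 give

$$1/H\le\lambda/\sqrt\Gamma,\qquad \lambda\Gamma^2\le10^{-3},\qquad E\le1/15 .$$

**Lemma 1 (Median at a Committed Function).** Let $f$ be determined before epoch $k$. With probability at least $1-2|\mathcal S||\mathcal A|e^{-2L}$, at all pairs,

$$|\mathsf M_kf-\mathcal Pf|\le4\lambda\sigma_f+32\|f\|/H .$$

The right side is at most $36\lambda\|f\|$. It is at most $\beta$ if $\|f-V^*\|\le\sqrt\Gamma$.

*Proof.* Condition on the past and fix a pair. Let $t$ be the stated bound, and let $X_i$ be the error of agent $i$'s uncorrupted batch mean of $f$. We claim that $\mathbb P(X_i>t)\le1/2-\rho$.

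If $\sigma_f\sqrt H\le16\|f\|$, then $t\ge2\sigma_f/\sqrt H$, and Chebyshev's inequality bounds the probability by $1/4$. Otherwise, the Berry–Esseen theorem puts the distribution function of $\sqrt HX_i/\sigma_f$ within $\eta=2\|f\|/(\sigma_f\sqrt H)<1/8$ of the standard normal one, $\Phi$. The claim follows because $t\ge4(\rho+\eta)\sigma_f/\sqrt H$ and $\Phi(4u)\ge1/2+u$ on $[0,1/4]$.

By Hoeffding's inequality, fewer than $(1/2-\varepsilon)M$ of the $X_i$ exceed $t$, except with probability $e^{-2L}$. After corruption, fewer than $M/2$ do. Repeat for the lower tail and take a union bound. The last two assertions follow from $\sigma_f\le\|f\|$, $\sigma_f\le\sigma_*+\|f-V^*\|$, and $1/H\le\lambda/\sqrt\Gamma$. ∎

We apply Lemma 1 to at most $10\Gamma$ functions. All these applications succeed together with probability at least $1-\delta$, and we work on that event.

**Lemma 2 (Total Perturbation).** For every policy and initial state, $\mathbb E\sum_t\gamma^t\beta(s_t,a_t)\le E$.

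*Proof.* Let $y(s,a)=V^*(s)-\gamma\mathcal PV^*(s,a)\ge0$. Then

$$\gamma^2\sigma_*^2=\gamma^2\mathcal P(V^{*2})-(V^*-y)^2\le\gamma\mathcal P(V^{*2})-V^{*2}+2\Gamma y .$$

In the expected discounted sum, the first two terms telescope to $-V^*(s_0)^2$, and $y$ telescopes to $V^*(s_0)\le\Gamma$. Hence $\mathbb E\sum_t\gamma^t\sigma_*^2\le2\Gamma^2/\gamma^2$. Cauchy–Schwarz gives $\mathbb E\sum_t\gamma^t\sigma_*\le1.6\,\Gamma^{3/2}$, which proves the claim. ∎

**Lemma 3 (The First Epoch).** We have $\|\hat Q-Q^*\|\le E$ and $\beta\le\hat\beta\le3\beta$.

*Proof.* Let $Q^\pm,V^\pm$ be the optimal values for the true kernel with rewards $R\pm\beta$. They are deterministic, and by Lemma 2 they lie within $E$ of $Q^*,V^*$. Lemma 1 gives

$$R+\gamma\mathsf M_1V^+\le Q^+,\qquad R+\gamma\mathsf M_1V^-\ge Q^- .$$

Iterating the monotone contraction that defines $\hat Q$, starting from $Q^\pm$, yields $Q^-\le\hat Q\le Q^+$.

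Next, $\hat V\in[0,\Gamma]$. Nonexpansiveness and Lemma 1, applied to $V^*$ and $V^{*2}$, give

$$\|\mathsf M_1\hat V-\mathcal PV^*\|\le E+36\lambda\Gamma,\qquad \|\mathsf M_1(\hat V^2)-\mathcal P(V^{*2})\|\le2\Gamma E+36\lambda\Gamma^2 .$$

Thus $|\hat\sigma^2-\sigma_*^2|\le4\Gamma E+108\lambda\Gamma^2\le\Gamma$. So $|\hat\sigma-\sigma_*|\le\sqrt\Gamma$, which gives the bounds on $\hat\beta$. ∎

**Proof of Theorem 1.** For $K=1$, the greedy policy loses at most $2\Gamma E$.

*Two epochs.* For $0\le m\le2\ell$, define $U_{m,r}$ by (1) with $\mathcal P$ in place of $\mathsf M_2$. These functions are determined before epoch 2. Lemmas 2 and 3 give $\|U_{m,r}-V^*\|\le(1+3m)E\le\sqrt\Gamma$. Lemma 1 therefore gives $|\mathsf M_2U_{m,r}-\mathcal PU_{m,r}|\le\hat\beta$. By monotonicity and induction on $r$,

$$U_{m-1,r}\le\hat U_{m,r}\le U_{m+1,r}\qquad(1\le m<2\ell).$$

Let $F_j=U_{2j,\ell-j}$. If the policy plays $a$ at state $s$ in phase $j$, then

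$$F_j(s)\le\hat U_{2j+1,\ell-j}(s)\le\big(R+(2j+2)\hat\beta+\gamma\mathcal PF_{j+1}\big)(s,a).$$

Here $(2j+2)\hat\beta\le6\ell\beta$. Also, $F_0\ge V^*-E$ and $F_\ell=\hat V\le F_0+2E$. Telescoping along the trajectory and applying Lemma 2 gives

$$V^*-V_{\hat\pi}\le E+6\ell E+2E\frac{\gamma^\ell}{1-\gamma^\ell}\le E\Big(1+6\ell+\frac{2\Gamma}{\ell}\Big)\le15\sqrt\Gamma\,E .$$

*Three epochs.* Lemma 1 gives $R'=R+\gamma\mathcal P\hat V-\hat V+\xi$ with $|\xi|\le\beta$. Let primes denote values in the MDP $(\mathcal P,R')$. The $\hat V$ terms telescope, so Lemma 2 gives

$$\|V'_\pi-(V_\pi-\hat V)\|\le E\quad\text{for every }\pi.\tag{2}$$

In particular, $\|V'^*\|\le2E$. Since $V'^*$ is determined before epoch 3, Lemma 1 and contraction give $\|\hat Q'-Q'^*\|\le72\Gamma\lambda E$. The greedy policy thus loses at most $144\Gamma^2\lambda E\le E$ under $R'$. By (2), it loses at most $3E$ under $R$. ∎

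### B. Lower Bounds

In our instance, the policy makes $n$ decisions, each of which moves a hidden score up or down by $g$. It mostly visits states that no sample has reached. The adversary withholds the effect of decisions at such states and records it as a *debt*. It repays the debt on transitions that epoch 1 did not sample.

The terminal states can hide a total debt of about $\Gamma$. With one epoch, repayments are never observed, so we can take $g\approx\Gamma$. With two epochs, each debt must be repaid one unit at a time. About $g$ debts are then open at once, which leads to $g\approx\sqrt\Gamma$.

**Lemma 4 (Masking).** Let $p_0,\dots,p_m$ be distributions on a finite set with $\sum_j\mathrm{TV}(p_{j-1},p_j)\le\varepsilon/4$. There are distributions $\bar p$ and $r_j$ such that $\bar p=(1-\varepsilon/4)p_j+(\varepsilon/4)r_j$ for every $j$.

*Proof.* Since $\max_jp_j\le p_0+\sum_j(p_j-p_{j-1})_+$, the total mass $Z$ of $\max_jp_j$ is at most $1+\varepsilon/4$. Take $\bar p=\max_jp_j/Z$, which dominates every $(1-\varepsilon/4)p_j$. ∎

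To *mask* a batch of law $p_j$, the adversary marks it with probability $\varepsilon/4$, independently of everything else. A marked batch is replaced by a draw from $r_j$. The result has law $\bar p$ whatever $j$ is.

Reports are computed honestly from the masked batches, so we may give those batches to the server. We check the corruption budget at the end.

**The Instance.** Set

$$B=32MT,\qquad q=\lceil400\sqrt{\Gamma T}/\varepsilon\rceil,\qquad\theta=2\pi/q,\qquad\nu=8\sqrt T/\varepsilon .$$

Then $\varepsilon/64\le\theta\sqrt{\Gamma T}\le\varepsilon/63$. For $K=1$, take $g=\lfloor\Gamma\rfloor$ and $\ell=1$. For $K=2$, take $g=\ell=\lfloor\sqrt\Gamma\rfloor$. Let $W$ be integer noise with $\mathbb P(W=w)\propto e^{-|w|/\nu}$. Its variance is at most $2\nu^2$, so

$$n\theta^2\operatorname{Var}W\le1,\qquad\theta gn\le1.\tag{3}$$

The states form a known tree of depth $n$, together with an absorbing sink. The actions are $\pm1$. At a node $x$ of depth $j<n$, each action $a$ has $B$ *blocks* of children. Block $e$ consists of the children $(e,\tau,p)$ with *label* $\tau\in G_{j+1}$ and *position* $p\in\mathbb Z_q$. For $K=2$, $G_j=\{\pm1\}^j$. For $K=1$, $G_j$ contains only the all-ones vector, so labels can be ignored.

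The hidden variables are independent and uniform:

$$b_x\in\{\pm1\},\qquad\zeta_e\in G_{j+1},\qquad z_{e,\tau}\in\mathbb Z_q .$$

Playing $a$ at $x$ selects one of its $B$ blocks uniformly and moves to $(e,\zeta_e,z_{e,\zeta_e}+W)$, with fresh noise. The root has score $v=0$. A child $y=(e,\tau,p)$ of $(x,a)$ has score

$$v_y=v_x+g\,ab_x+p-z_{e,\tau}\pmod q .$$

An actual transition therefore adds $g\,ab_x+W$ to the score.

Rewards are 1 at leaves and 0 elsewhere. Under either action, a leaf of score $v$ moves to the sink with probability

$$\kappa(v)=\frac1{\Gamma-1}\cdot\frac{2-\sin\theta v}{2+\sin\theta v},$$

and otherwise stays in place. Its value is $\Gamma(2+\sin\theta v)/4$.

**Debts.** Let $\mathcal C$ list the blocks selected by all samples. It is independent of the hidden variables. A node is *fresh* if no epoch-1 sample hit its block, and *unseen* if no sample from any epoch did. The root is both.

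Give each node a *record* $w$. It is empty at the root, and

$$w_y=(w_x,ab_x)\odot\tau\odot\zeta_e,$$

where $\odot$ is the coordinate-wise product and coordinates are numbered from 0.

Let $x_0,\dots,x_j=y$ be the path to a node $y$. For $i<j$, let $f_i$ count the fresh nodes among $x_{i+1},\dots,x_j$. Define

$$\omega_{y,i}=\mathbf 1\{x_i\text{ fresh}\}\;g\,(1-f_i/\ell)_+,\qquad\Delta_y=\sum_{i<j}\omega_{y,i}w_{y,i},$$

and set $\omega_{y,j}=g$. Distinct fresh ancestors have distinct values of $f_i$, so the sum has at most $\ell$ nonzero terms. Hence $\Delta_y$ is an integer with $|\Delta_y|\le g\ell\le\Gamma$. The adversary can compute it in epoch 1.

The *apparent score* is $u_y=v_y-\Delta_y$. For a child $y=(e,\tau,p)$ of $(x,a)$,

$$u_y=u_x+p+\phi_{e,\tau},\qquad\phi_{e,\tau}:=g\,ab_x+\Delta_x-\Delta_y-z_{e,\tau}\pmod q .$$

This is well defined because $\Delta_y$ does not depend on $p$. The debts do not depend on $z$ either. So $\phi$ is uniform and independent of $(b,\zeta,\mathcal C)$, and it determines every apparent score. From now on, we use $\Xi=(b,\zeta,\phi,\mathcal C)$ as the underlying independent variables.

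In these variables, a transition from a depth-$j$ node $x$ into block $e$ has position $-\phi_{e,\zeta_e}+d_e+W$, where

$$d_e=\sum_{i=0}^{j}(\omega_{x,i}-\omega_{y,i})\,(w_x,ab_x)_i\tag{4}$$

and $y$ is any child in $e$. Two facts follow from the definition of $\omega$.

- **(F1)** If $e$ was hit in epoch 1, then $d_e=0$ when $x$ is fresh, and $d_e=g\,ab_x$ otherwise.
- **(F2)** The coefficients in (4) depend only on $\mathcal C$. If $x_i$ is fresh, the $i$-th coefficient is $0$ or $g/\ell$.

**The Attack.** The adversary uses two masks.

*At leaves, in every epoch.* At leaf $y$, mask each batch using its laws under the scores $u_y-\lfloor\Gamma\rfloor,\dots,u_y+\lfloor\Gamma\rfloor$. The true score is among these. We have

$$|\kappa(v+1)-\kappa(v)|\le\frac{4\theta}{\Gamma-1},\qquad\kappa(1-\kappa)\ge\frac{2}{9(\Gamma-1)} .$$

Adjacent scores thus give $\mathrm{KL}\le\chi^2\le80\theta^2/\Gamma$ per sample. By Pinsker's inequality, the total variation distances between adjacent batch laws sum to at most $2\Gamma\cdot7\theta\sqrt{T/\Gamma}\le\varepsilon/4$. Lemma 4 applies.

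*At internal nodes, in epoch 2 only.* Let $o(x)$ be the last unseen node on the path to $x$, possibly $x$ itself, and let $i$ be its depth. Keep the blocks and labels in each batch. Mask its positions using the two laws obtained by setting coordinate $i$ of $(w_x,ab_x)$ to $+1$ or $-1$ in (4).

By (F2) and $g=\ell$, these laws differ by a shift of 0 or 2 in each position. The divergence per sample is at most $(e^{2/\nu}-1)^2\le8/\nu^2$. The total variation distance is at most $2\sqrt T/\nu=\varepsilon/4$, so Lemma 4 applies again.

Now run the server's policy from the root. Let $x_j,a_j,W_j$ be its states, actions, and noises, and put $\chi_j=a_jb_{x_j}$. Let $\mathcal G_j$ be generated by $\mathcal C$, the masked data, the random seeds of the algorithm and the policy, the states $x_0,\dots,x_j$, and $(\chi_i,W_i)_{i<j}$.

**Lemma 5 (No Information at Unseen Nodes).** For $j<n$, on the event that $x_j$ is unseen, $\chi_j$ is uniform given $\mathcal G_j$.

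*Proof.* Given $\Xi$, the masked batches are independent. Their laws have the following dependencies.

1. At a leaf, the law depends only on $\phi$.
2. At an internal node in epoch 1, it depends only on $\mathcal C$, $\phi$, the keys $\zeta_e$ of hit blocks, and the bits of non-fresh nodes. This uses (F1).
3. At $(x,a)$ in epoch 2, it depends only on $\mathcal C$, $\phi$, the keys $\zeta_e$ of hit blocks, and $(w_x,ab_x)$ with the coordinate at the depth of $o(x)$ deleted.

Fix $\mathcal C$ and an unseen node $s$ of depth $j$. Transform $\Xi$ by flipping $b_s$. If $K=2$, also flip coordinate $j$ of $\zeta_e$ for every never-hit block $e$ whose parent $x$ has $o(x)=s$. Keep everything else, including $\phi$, fixed. This involution preserves the law of $\Xi$.

The quantities in items 1 and 2 are unchanged. For item 3, follow the recursion for $w$ downward from $s$. The flip of coordinate $j$ passes through hit blocks and is cancelled at the first never-hit block. So $(w_x,ab_x)$ changes exactly when $o(x)=s$, and then only in the deleted coordinate. The conditional law of the masked data is therefore unchanged.

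Given the data and the seeds, the probability of reaching $s$ with specified values of $(\chi_i,W_i)_{i<j}$ involves only the variables of its proper ancestors and of the blocks on its path. These are also unchanged. Hence $b_s$ is uniform given $\mathcal G_j$ on the event $\{x_j=s\}$. Since $a_j$ is $\mathcal G_j$-measurable, the claim follows. ∎

**Proof of Theorem 2.** (a) The value of a policy at the root is

$$\frac{\gamma^n\Gamma}{2}+\frac{\gamma^n\Gamma}{4}\,\mathbb E\sin\Big(\theta g\sum_{j<n}\chi_j+\theta\sum_{j<n}W_j\Big).$$

Call the second term its *gain*, and put $Y=\gamma^n\Gamma\theta gn/4$. The noise is symmetric and sine is 1-Lipschitz, so every policy has gain in $[-Y,Y]$. By (3), the policy $a=b_x$ has gain

$$\frac{\gamma^n\Gamma}{4}\sin(\theta gn)\;\mathbb E\cos\Big(\theta\sum_jW_j\Big)\ge\frac Y\pi .$$

For the server's policy, let $\chi_j'=\chi_j$ when $x_j$ is unseen, and let $\chi'_j$ be an independent fair sign otherwise. By Lemma 5, the variables $\chi'_j$ and $W_j$ are mutually independent and symmetric. The expected sine therefore vanishes when $\chi$ is replaced by $\chi'$.

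At most $MT$ of the $B$ blocks at any pair are hit, so $\mathbb P(\chi_j\ne\chi'_j)\le1/32$. The server's gain, averaged over instances and data, is thus at most $Y/16$.

Its loss at the root lies in $[0,2Y]$ and has mean at least $Y/\pi-Y/16\ge Y/4$. The loss is therefore at least $Y/8$ with probability at least $1/15$. Since $\gamma^n\ge1/3$ and $g\ge\Gamma^{(3-K)/2}/2$,

$$Y\ge c\,n\,\Gamma^{2-K/2}\varepsilon/\sqrt T .$$

It remains to check the budget. Each node has at most $2Bq\,2^{(K-1)n}$ children and $1/\varepsilon\le M$, so $\log|\mathcal S|\le C\Lambda$. At a given pair, each agent is marked in some epoch with probability at most $\varepsilon/2$. By the Chernoff bound, the budget is exceeded at some pair with probability at most $2|\mathcal S|e^{-\varepsilon M/6}\le1/60$.

The adversary draws the marks in advance and abstains in that case. This leaves probability at least $1/15-1/60=1/20$. By averaging, some fixed choice of the hidden variables attains this bound.

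(b) Let action $a$ at the root lead deterministically to a leaf of score $ab\lfloor\Gamma\rfloor$, where $b$ is a hidden fair sign. At both leaves, mask each agent's entire $T$-sample sequence around apparent score 0. The replacements can be drawn before sampling begins.

The masked data are independent of $b$, while the two action values differ by at least $c\Gamma^2\theta$. Both the policy loss and the estimation error are therefore at least $c\Gamma^2\theta$ with probability at least $1/2$. The budget is handled as in (a).

Finally, we justify the transfer in Remark 1. The marks are independent of the samples. A fixed set of $\lfloor\varepsilon M\rfloor$ adversaries can draw them first and, at each pair, relabel the agents so that all marked indices are its own. This relabeling preserves the law of the samples and is invisible in the multiset of reports. ∎

### C. Proof of Proposition 1

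Let $D=c\Gamma^{3/2}\varepsilon/\sqrt T\le1$. At a *hub* state, the safe action earns $1/2$ and enters an absorbing state with reward $1/2$. The risky action earns $1/2-D/4$ and moves to one of $\lceil\Gamma MT\rceil$ *gates*, chosen uniformly.

Both actions at a gate earn $1/2$. One returns to the hub. The other enters that gate's own leaf, of score 0 as in Section V-B. The hub, gates, and leaves all have optimal value $\Gamma/2$.

The adversaries lie only at leaves. They report exit frequency 0 if the gate was sampled from the hub, and 1 otherwise.

By Berry–Esseen, for a small constant $c_1$, an honest exit frequency is below $\kappa(0)-c_1\varepsilon/\sqrt{\Gamma T}$ with probability at least $1/2-\varepsilon/10$. It is above $\kappa(0)$ with at least the same probability. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the false reports complete a majority on the intended side at every leaf and action.

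On this event, $\hat V\ge\Gamma/2+D$ at the leaves of sampled gates, and $\hat V\le\Gamma/2$ at the other leaves. Hence

$$\hat Q(\text{hub},\text{risky})\ge\Gamma/2+(\gamma^2-1/4)D>\Gamma/2 .$$

The greedy policy takes the risky action and returns from every unsampled gate. Each visit to the hub costs $D/4$ and is followed by another visit two steps later with probability at least $\gamma$. The loss is at least $D/(4(1-\gamma^3))\ge\Gamma D/12$. ∎

## VI. Conclusion

Under corruption, the second and third epochs each improve the minimax policy loss by a factor of $\sqrt\Gamma$, although neither improves the rate for estimating $Q^*$. Two questions remain open: the exact one- and two-epoch rates for intermediate state-space sizes, and whether tracking a fixed set of adversaries across pairs can replace the extra epochs.
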